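# $C^{k-1,1}$ functions and divided differences along variable directions

Claude

*Autonomous unpublished manuscript*

**Abstract.** For every $k\ge1$ we characterize the $C^{k-1,1}$ functions, among the continuous functions on an open subset of $\mathbb R^n$, by a pointwise test. At each point we take $\binom{n+k-1}{k}$ directions on which no nonzero form of degree $k$ vanishes identically. In each direction we take one sequence of steps that alternate in sign and decrease in modulus with ratios bounded away from $0$ and $1$. Directions and steps may depend on the point arbitrarily. The function is $C^{k-1,1}$ if and only if its $k$-th divided differences along these sequences stay bounded at each point and, almost everywhere, their normalized upper and lower limits enclose the values of a form of degree $k$ with locally bounded norm. The test gives the exact bound of the $k$-th derivative, and the number of directions cannot be lowered. For $k=2$ this extends a theorem of La Torre and Rocca, who require a uniform bound for all directions and all small steps. We deduce criteria based on Riemann differences, a Taylor formula and optimality conditions.

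**Keywords:** Divided differences, Riemann derivatives, Peano derivatives, $C^{1,1}$ functions, determining sets of directions

## 1 Introduction

Functions with a locally Lipschitz gradient are common in optimization [12], and it is useful to recognize them from their values alone. La Torre and Rocca [15, Theorem 2.1] proved that a function bounded near $x_0$ is of class $C^{1,1}$ at $x_0$ exactly when
$$\frac{f(x+2hd)-2f(x+hd)+f(x)}{h^2}$$
is bounded for all $x$ near $x_0$, all small $h\ne0$ and all unit vectors $d$. They treated higher orders in [16].

The closest other results are of two kinds.

- Results of the first kind assume uniform estimates or continuous directional derivatives. Marchaud's theorem [18] was extended to Banach spaces, using all directions, by Johanis and Zajíček [13]. The work of Boman [4, 5] and Neelon [20] shows that a fixed set of directions suffices if it does not lie in the zero set of a form of the relevant degree; see also [9]. Journé [14] allows two continuous transversal foliations.
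- Results of the second kind are pointwise and concern one variable. Oliver [21] proved that a bounded Peano derivative is an ordinary derivative. Approximate Peano derivatives and derivatives along paths are studied in [3, 6, 11]. In several variables, the pointwise bounds considered in [2] give smoothness only outside a set of small measure.

Our Theorem 2.1 is pointwise and holds for continuous functions in every order and dimension. It uses the least possible number of directions and a single alternating, geometrically decreasing sequence of steps in each of them. Directions and steps need not even be measurable functions of the point. We know of no earlier criterion of order $k\ge3$ in which the directions vary in this way.

Mollification, the tool of [15], does not preserve such a hypothesis, and for $k\geq3$ there is no direct maximum principle. We use Baire's theorem on the singular set, as is customary in the theory of generalized derivatives, to make the directions nearly constant on a portion of it. We then remove this portion by the iteration method of Campanato [8], in the compactness form used by Caffarelli [7]. The new ingredients are a Lipschitz estimate across the singular set (Lemma 1.7) and its combination with a rigidity statement on lines (Lemma 1.3).

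Throughout, $\Omega\subset\mathbb R^n$ is open, $S$ is the unit sphere and $B(z,r)$ is an open ball. We write $\mathcal P$ for the polynomials of degree less than $k$, in one or in $n$ variables.

### 1.1 Divided differences

For $d\in S$ put
$$\delta_k^df(x;h)=\sum_{i=0}^k(-1)^{k-i}\binom ki f(x+ihd).$$
The divided difference of a function $g$ of one variable at distinct nodes is
$$g[s_0,\dots,s_k]=\sum_i \frac{g(s_i)}{\prod_{l\ne i}(s_i-s_l)}.$$

**Definition 1.1.** *A sequence $(t_j)$ of nonzero real numbers is a* step sequence *if there are $0<a\le b<1$ such that $-b\le t_{j+1}/t_j\le-a$ for all $j$.*

**Definition 1.2.** *Let $g$ be continuous on $[-R,R]$, $0<a<1$ and $M\ge0$. A polynomial $p\in\mathcal P$ is an* $(a,M,R)$-fit *of $g$ if, for every $\rho\in(0,R]$, each of the intervals $[a\rho,\rho]$ and $[-\rho,-a\rho]$ contains a point $t$ with*
$$|g(t)-p(t)|\le M|t|^k .$$
*Such points $t$ are called* good.

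A fit satisfies $p(0)=g(0)$. It remains a fit if $a$ or $R$ decreases, or if $M$ increases.

**Lemma 1.1.** *Let $g$ be continuous near $0$ and let $(t_j)$ be a step sequence with constants $a,b$. Then $g[t_j,\dots,t_{j+k}]$ is bounded as $j\to\infty$ if and only if $g(t_j)-p(t_j)=O(|t_j|^k)$ for some $p\in\mathcal P$. In this case $p$ is an $(a^2,M,R)$-fit of $g$ for some $M$ and $R>0$.*

*Moreover, if $g(t)=p(t)+ct^k/k!+o(t^k)$ with $p\in\mathcal P$, then $k!\,g[t_j,\dots,t_{j+k}]\to c$.*

*Proof.* The nodes $t_j,\dots,t_{j+k}$ have mutual distances at least $(1-b)a^k|t_j|$. The divided difference annihilates $\mathcal P$ and takes the value $1$ on $t^k$. This gives the "if" part and the last assertion.

Conversely, let $p_j\in\mathcal P$ interpolate $g$ at $t_j,\dots,t_{j+k-1}$. Then
$$p_j(t)-p_{j+1}(t)=(t_j-t_{j+k})\,g[t_j,\dots,t_{j+k}]\prod_{i=1}^{k-1}(t-t_{j+i}).$$
So for $l<k$ the coefficient of $t^l$ in $p_j-p_{j+1}$ is $O(|t_j|^{k-l})$. Summing geometric series, we find that $p_j$ converges to some $p\in\mathcal P$ and that the coefficient of $t^l$ in $p_j-p$ is $O(|t_j|^{k-l})$. Hence
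$$g(t_j)-p(t_j)=(p_j-p)(t_j)=O(|t_j|^k).$$
Finally, consecutive terms of the same sign have ratio at least $a^2$, so $p$ is a fit. $\square$

**Lemma 1.2.** *(i) Let $p$ be an $(a,M,R)$-fit of $g$. For $\sigma=\pm1$, $0<\rho\le R$ and $0\le l<k$,*
$$|p^{(l)}(0)|\le C(k,a)\,\rho^{-l}\Big(\max_{0\le t\le\rho}|g(\sigma t)|+M\rho^k\Big).$$
*(ii) If $g_m\to g$ uniformly on $[-R,R]$, $M_m\to M$, and each $g_m$ has an $(a,M_m,R)$-fit, then $g$ has an $(a,M,R)$-fit.*

*Proof.* (i) Choose good points $\sigma s_i$ with $s_i\in[a^{2i+1}\rho,a^{2i}\rho]$, for $0\le i<k$. Their mutual distances are at least $a^{2k}(1-a)\rho$, and Lagrange's interpolation formula gives the estimate.

(ii) By (i), a subsequence of the fits converges to some $p\in\mathcal P$. For fixed $\rho$, choose a good point of $g_m$ in $[a\rho,\rho]$ for each $m$ in this subsequence. Any cluster point of these points is good for $g$ and $p$. The negative interval is treated in the same way. $\square$

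**Lemma 1.3.** *Let $u$ be continuous on an open interval $I$, let $F\subset I$ be relatively closed, and let $0<a<1$. Assume that:*

- *near each point of $I\setminus F$, $u$ coincides with an element of $\mathcal P$;*
- *for each compact $J\subset I$ there is $R>0$ such that $t\mapsto u(x+t)$ has an $(a,0,R)$-fit for every $x\in F\cap J$.*

*Then $u\in\mathcal P$.*

*Proof.* For every $x\in I$ there is $p_x\in\mathcal P$ such that $u(x+t)=p_x(t)$ for $t=0$ and for arbitrarily small $t$ of both signs. For $x\in F$ it is the fit, and for $x\notin F$ it is the local polynomial. We argue by induction on $k$.

Let $k=1$, $\eta>0$ and $[\alpha,\beta]\subset I$. The function $\pm u(x)+\eta x$ cannot attain its maximum over $[\alpha,\beta]$ at a point smaller than $\beta$. Letting $\eta\to0$ gives $u(\alpha)=u(\beta)$.

Let $k\ge2$ and let $J\subset I$ be a compact interval. We claim that $|p_x''(0)|\le K$ on $J$ for some $K$. This is clear if $F\cap J=\emptyset$. Otherwise, Lemma 1.2(i) bounds the coefficients of $p_x$ uniformly for $x\in F\cap J$. For $x\in J\setminus F$, let $x'$ be a nearest point of $F\cap J$. On the component of $I\setminus F$ containing $x$, the function $u$ is a single polynomial, and it agrees with $p_{x'}(\cdot-x')$ at infinitely many points. Hence $p_x''(0)=p_{x'}''(x-x')$, and the claim follows.

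Next, both functions $v(x)=\pm u(x)+(K+1)x^2/2$ are convex on $J$. This is Schwarz's classical argument. If $v$ were not convex, then $v-\ell$ would have a local maximum at an interior point $x$, for some affine $\ell$. The polynomial
$$w(t)=\pm p_x(t)+(K+1)(x+t)^2/2-\ell(x+t)$$
would satisfy $w(t)\le w(0)$ for arbitrarily small $t$ of both signs. This forces $w'(0)=0$ and $w''(0)\le0$, whereas $w''(0)\ge1$.

It follows that the left and right derivatives of $u$ exist and agree. A differentiable convex function is $C^1$, so $u\in C^1(I)$.

For $x\in F$, apply Rolle's theorem to $u(x+t)-p_x(t)$ between a good point in $[a^3\rho,a^2\rho]$ and one in $[a\rho,\rho]$. We get $t\in[a^3\rho,\rho]$ with $u'(x+t)=p_x'(t)$, and likewise on the negative side. Thus $u'$ satisfies the hypotheses with $k-1$ and $a^3$ in place of $k$ and $a$. The induction hypothesis completes the proof. $\square$

### 1.2 Determining sets of directions

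A *form* is a homogeneous polynomial $Q$ on $\mathbb R^n$, and $\|Q\|=\max_S|Q|$. The forms of degree $k$ constitute a space of dimension
$$N=\binom{n+k-1}{k}.$$

**Definition 1.3.** *A set $D=\{d_1,\dots,d_N\}\subset S$ is* determining *if no nonzero form of degree $k$ vanishes on it. We denote by $\lambda(D)$ the least constant such that $\|Q\|\le\lambda(D)\max_i|Q(d_i)|$ for all forms $Q$ of degree $k$.*

Arbitrary values on a determining set are interpolated by exactly one form of degree $k$. We regard determining sets as ordered $N$-tuples.

Forms of degree $k$ satisfy $|Q(d)-Q(d')|\le C(n,k)\|Q\|\,\|d-d'\|$ on $S$. Hence each determining $e=(e_1,\dots,e_N)$ has an $\varepsilon_0(e)>0$ with the following property: if $\|d_i-e_i\|\le\varepsilon_0(e)$ for all $i$, then $D$ is determining and $\lambda(D)\le2\lambda(e)$.

**Lemma 1.4.** *Let $\lambda(D)\le\Lambda$. There is $c=c(n,k,\Lambda)\in(0,1]$ such that, for every $\nu\in S$ and every nonzero form $Q$ of degree $l<k$, some $d\in D$ satisfies*
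$$|\langle d,\nu\rangle|\ge c,\qquad |Q(d)|\ge c\|Q\| .$$

*Proof.* Let $\|Q\|=1$. The form $Q(y)\langle y,\nu\rangle^{k-l}$ is nonzero and has degree $k$. By compactness its norm is at least some $\gamma(n,k)>0$. So $|Q(d)|\,|\langle d,\nu\rangle|^{k-l}\ge\gamma/\Lambda$ for some $d\in D$. Both $|Q(d)|$ and $|\langle d,\nu\rangle|$ are at most $1$, so $c=\gamma/\Lambda$ works. $\square$

**Definition 1.4.** *A function is* of class $C^{k-1,1}$ at $x_0$ *if, near $x_0$, it is $C^{k-1}$ with Lipschitz derivatives of order $k-1$. It is of class $C^{k-1,1}$ on an open set if this holds at each point of the set.*

By Rademacher's theorem, such a function is $k$ times differentiable at almost every $x$. At these points
$$f(x+td)=p(t)+f^{(k)}(x;d)\,t^k/k!+o(t^k),\tag{1}$$
where $p\in\mathcal P$ and $f^{(k)}(x)=f^{(k)}(x;\cdot)$ is a form of degree $k$. The next lemma collects standard facts.

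**Lemma 1.5.** *Let $f$ be continuous on an open set $U$.*

*(i) Suppose $f$ is $C^{k-1,1}$ on $U$ and $\|f^{(k)}\|\le L$ a.e. Let $g(t)=f(x+td)$, and let $P$ be the Taylor polynomial of $f$ of degree $k-1$ at $x$. Whenever the segments involved lie in $U$,*
$$k!\,|g[s_0,\dots,s_k]|\le L,\qquad|\delta_k^df(x;h)|\le L|h|^k,\qquad|f(y)-P(y)|\le L\|y-x\|^k.$$

*(ii) Let $D$ be determining. If, for each $d\in D$, $\delta_k^df(x;h)=O(|h|^k)$ locally uniformly in $x\in U$, then $f$ is $C^{k-1,1}$ on $U$. If $U$ is a ball and these differences vanish, then $f\in\mathcal P$.*

*Proof.* (i) The inequalities hold for the mollifications of $f$, whose $k$-th derivatives in unit directions are bounded by $L$. They pass to the limit.

(ii) The quotients $\delta_k^df/h^k$ converge to $\partial_d^kf$ in the sense of distributions, so $\partial_d^kf\in L^\infty_{loc}$ for $d\in D$. We have $\partial_d^kQ=k!\,Q(d)$ for forms of degree $k$. By duality, the operators $\partial_d^k$, $d\in D$, span all homogeneous constant coefficient operators of order $k$. Thus all partial derivatives of order $k$ are locally bounded, and in the second case they vanish. $\square$

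**Lemma 1.6.** *Let $u$ be continuous on $\overline B(z,3r)$, with $|u|\le A$, and let $c>0$. Assume that for every $x\in B(z,3r)$ and $\nu\in S$ there is $d\in S$ with*
$$\langle d,\nu\rangle\ge c,\qquad\liminf_{t\to0^+}\frac{|u(x+td)-u(x)|}{t}\le C_1.$$
*Then $u$ is Lipschitz on $\overline B(z,r)$ with constant $K=A/r+(C_1+1)/c$.*

*Proof.* Fix $w\in\overline B(z,r)$ and put $\varphi(x)=|u(x)-u(w)|-K\|x-w\|$. This function is nonpositive at $w$ and on $\partial B(z,3r)$. So a positive maximum would be attained at an interior point $x\ne w$. Take the direction $d$ corresponding to $\nu=(w-x)/\|w-x\|$. Along a sequence $t\to0^+$,
$$\varphi(x+td)-\varphi(x)\ge(Kc-C_1)t-o(t)>0,$$
a contradiction. Hence $\varphi\le0$. $\square$

### 1.3 Local approximation by polynomials

In this subsection we fix a determining set $e=(e_1,\dots,e_N)$ and a number $a\in(0,1)$.

**Definition 1.5.** *A continuous function $f$ on $\overline B(z,r)$ belongs to $\mathcal A(z,r;\varepsilon,M)$ if there is a relatively closed set $F\subset B(z,r)$, possibly empty, such that:*

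*(A1) $f$ is $C^{k-1,1}$ on $B(z,r)\setminus F$, and $\|f^{(k)}\|\le M$ a.e. on this set;*

*(A2) for every $x\in F$ there are $d_1,\dots,d_N\in S$, with $\|d_i-e_i\|\le\varepsilon$, such that each function $t\mapsto f(x+td_i)$ has an $(a,M,r-\|x-z\|)$-fit.*

Membership is preserved by subtracting an element of $\mathcal P$ and by restricting to any smaller ball. For $s>0$, the function $x\mapsto f(z+rx)/s$ belongs to $\mathcal A(0,1;\varepsilon,Mr^k/s)$.

**Lemma 1.7.** *There is $K=K(n,k,e,a)$ such that every $f\in\mathcal A(0,1;\varepsilon_0(e),1)$ with $|f|\le1$ is $K$-Lipschitz on $\overline B(0,1/8)$.*

*Proof.* Let $c$ be given by Lemma 1.4 for $\Lambda=2\lambda(e)$. Constants $C$ depend only on $n,k,e,a$. For $x\in F\cap B(0,1/2)$, let $d_i$ and $p_i$ be the directions and the fits in (A2). By Lemma 1.2(i) with $\rho=1/2$,
$$\text{the coefficients of each }p_i\text{ are bounded by }C.\tag2$$
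We check the hypothesis of Lemma 1.6 on $B(0,3/8)$.

At a point $x\in F$, Lemma 1.4 with $Q=1$ gives $d=\pm d_i$ with $\langle d,\nu\rangle\ge c$. Along the good points of the corresponding sign, (2) and $p_i(0)=f(x)$ give $|f(x+td)-f(x)|\le Ct$.

Now let $y\in B(0,3/8)\setminus F$. Put $\rho=\min\{\operatorname{dist}(y,F),1/8\}$, and let $P\in\mathcal P$ be the Taylor polynomial of $f$ at $y$. By Lemma 1.5(i) and continuity,
$$|f(w)-P(w)|\le\|w-y\|^k\le\rho^k\qquad\text{for }w\in\overline B(y,\rho).\tag3$$
It suffices to prove $\|\nabla P(y)\|\le C$, since we can then take $d=\nu$ at $y$. If $\rho=1/8$, this follows from $|P|\le2$ on $\overline B(y,1/8)$.

Otherwise, there are $x\in F\cap B(0,1/2)$ and $\omega\in S$ with $y=x+\rho\omega$. Write
$$P(x+w)=\sum_{l<k}Q_l(w),$$
where $Q_l$ is a form of degree $l$. Fix $l$ with $Q_l\ne0$. By Lemma 1.4, one of the directions $d_i$ attached to $x$ satisfies
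$$|\langle d_i,\omega\rangle|\ge c,\qquad|Q_l(d_i)|\ge c\|Q_l\|.$$
Let $\sigma$ be the sign of $\langle d_i,\omega\rangle$. For $0\le t\le c\rho$,
$$\|x+\sigma td_i-y\|^2=\rho^2-2t\rho|\langle d_i,\omega\rangle|+t^2\le\rho^2 .$$
By (3), the function $g(t)=(f-P)(x+td_i)$ therefore satisfies $|g(\sigma t)|\le\rho^k$ for $0\le t\le c\rho$.

The polynomial $p_i(t)-P(x+td_i)$ is an $(a,1,1/2)$-fit of $g$. Lemma 1.2(i), used at the scale $c\rho$ on the side $\sigma$, yields
$$|p_i^{(l)}(0)-l!\,Q_l(d_i)|\le C\rho^{k-l}\le C.$$
Together with (2), this gives $\|Q_l\|\le C$ for every $l$. Hence $\|\nabla P(y)\|\le C$. $\square$

Put
$$E(f;z,r)=\min_{P\in\mathcal P}\ \max_{\overline B(z,r)}|f-P|.$$

**Lemma 1.8.** *There is $\varepsilon=\varepsilon(e,a)>0$ such that, for all $z$, $r$ and $M$:*

*(i) every $f\in\mathcal A(z,r;\varepsilon,M)$ satisfies*
$$E(f;z,r/8)\le\tfrac12\,8^{-k}E(f;z,r)+Mr^k/\varepsilon ;$$

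*(ii) every $f\in\mathcal A(z,2r;\varepsilon,M)$ is of class $C^{k-1,1}$ on $B(z,r)$.*

*Proof.* (i) Suppose that the assertion fails for $\varepsilon=1/m$, for every integer $m$. For a counterexample we have $E(f;z,r)\geq E(f;z,r/8)>0$. Subtracting a best approximation and rescaling, we obtain $f_m\in\mathcal A(0,1;1/m,M_m)$, with associated sets $F_m$, such that
$$|f_m|\le1,\qquad E(f_m;0,1/8)>\tfrac12\,8^{-k}+mM_m .$$
In particular $M_m\le1/m$. By Lemma 1.7 and the Arzelà–Ascoli theorem, we may assume that $f_m\to u$ uniformly on $\overline B(0,1/8)$. Then
$$E(u;0,1/8)\ge\tfrac12\,8^{-k}.\tag4$$

Consider the relatively closed set
$$F=\{x\in B(0,1/8):\liminf_m\operatorname{dist}(x,F_m)=0\}.$$

If $x\in B(0,1/8)\setminus F$, a small ball around $x$ misses $F_m$ for all large $m$. On this ball $f_m$ is within $M_m$ of an element of $\mathcal P$, by Lemma 1.5(i). So $u$ coincides there with an element of $\mathcal P$.

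If $x\in F$, then along a subsequence there are $x_m\in F_m$ with $x_m\to x$. The directions $d_{i,m}$ attached to $x_m$ converge to $e_i$. For any $R<1/8-\|x\|$,
$$f_m(x_m+td_{i,m})\to u(x+te_i)\quad\text{uniformly for }|t|\le R.$$
By Lemma 1.2(ii), the function $t\mapsto u(x+te_i)$ has an $(a,0,R)$-fit.

Lemma 1.3 now applies on every chord of $B(0,1/8)$ parallel to some $e_i$. It shows that $u$ is a polynomial of degree less than $k$ on each such chord. By Lemma 1.5(ii), $u\in\mathcal P$, which contradicts (4).

(ii) For $y\in B(z,r)$, put $r_j=8^{-j}r$ and $\beta_j=E(f;y,r_j)/r_j^k$. By (i),
$$\beta_{j+1}\le\beta_j/2+8^kM/\varepsilon,\qquad\beta_0\le r^{-k}\max|f|.$$
So $\beta_j$ is bounded independently of $j$ and $y$. Hence $E(f;y,\rho)\le C\rho^k$ for all $\rho\le r$. For $k|h|\le r$ and $d\in S$ we get
$$|\delta_k^df(y;h)|\le2^kE(f;y,k|h|)\le C'|h|^k,$$
and Lemma 1.5(ii) concludes the proof. $\square$

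## 2 The main results

**Definition 2.1.** *A* scheme *of order $k$ on $\Omega$ assigns to each $x\in\Omega$ a determining set $D(x)$, and to each $d\in D(x)$ a step sequence $(t_j)$. With $g(t)=f(x+td)$, the upper and lower derivatives of $f$ relative to the scheme are*
$$\overline f_k(x;d)=\limsup_{j\to\infty}k!\,g[t_j,\dots,t_{j+k}],\qquad\underline f_k(x;d)=\liminf_{j\to\infty}k!\,g[t_j,\dots,t_{j+k}].$$

No regularity in $x$ is assumed. Neither $\lambda(D(x))$ nor the constants of the step sequences have to be controlled uniformly.

**Definition 2.2.** *A set $Z\subset\mathbb R^n$ is* negligible *if it is a countable union of closed sets of $(n-1)$-dimensional Hausdorff measure zero.*

**Example 2.1.** Let $k=2$, and choose at each $x$ any orthonormal basis $v_1,\dots,v_n$. The vectors $v_i$ and $(v_i+v_l)/\sqrt2$, $i<l$, form a determining set, and its constant $\lambda$ depends only on $n$. Take $t_j=(-1/2)^j$ and write $s=t_{j+2}$. Then
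$$2\,g[t_j,t_{j+1},t_{j+2}]=\frac{\delta_2^df(x-2sd;3s)}{(3s)^2}.$$
This scheme thus retains, at each point, only $n(n+1)/2$ sequences of the quotients used in [15].

**Theorem 2.1.** *Let $f:\Omega\to\mathbb R$ be continuous. Fix any scheme of order $k\ge1$, a negligible set $Z$ and a number $L\ge0$. Then $f$ is of class $C^{k-1,1}$ on $\Omega$, with $\|f^{(k)}\|\le L$ a.e., if and only if the following conditions hold:*

*(i) $\overline f_k(x;d)$ and $\underline f_k(x;d)$ are finite for every $x\in\Omega\setminus Z$ and $d\in D(x)$;*

*(ii) for a.e. $x\in\Omega$ there is a form $Q$ of degree $k$, with $\|Q\|\le L$, such that*
$$\underline f_k(x;d)\le Q(d)\le\overline f_k(x;d)\qquad\text{for all }d\in D(x).$$

*The equivalence remains true if (ii) is replaced by:*

*(ii′) $\|f^{(k)}\|\le L$ a.e. on the open set $G$ of the points at which $f$ is of class $C^{k-1,1}$.*

*Proof.* i) Sufficiency. By (1) and Lemma 1.1, for a.e. $x\in G$ we have
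$$\underline f_k(x;d)=\overline f_k(x;d)=f^{(k)}(x;d)\qquad\text{for all }d\in D(x).\tag5$$
Since $D(x)$ is determining, the form in (ii) must then be $f^{(k)}(x)$. So (ii) implies (ii′), and it remains to deduce $G=\Omega$ from (i) and (ii′).

Fix an integer $m\ge2$. The relatively open sets
$$\{D\in S^N:\ \|d_i-e_i\|<\varepsilon(e,1/m)\text{ for all }i\},\qquad e\text{ determining},$$
cover the family of all determining sets; here $\varepsilon(e,1/m)$ comes from Lemma 1.8. Countably many of them suffice. Call their centres $e^{m,l}$, $l=1,2,\dots$, and put $\varepsilon_{m,l}=\varepsilon(e^{m,l},1/m)$.

Let $X_{m,l}$ be the set of points $x$ with $\operatorname{dist}(x,\mathbb R^n\setminus\Omega)\ge2/m$ for which there are $d_1,\dots,d_N\in S$ such that, for every $i$,
$$\|d_i-e_i^{m,l}\|\le\varepsilon_{m,l}\quad\text{and}\quad t\mapsto f(x+td_i)\ \text{ has a }(1/m,m,1/m)\text{-fit}.$$
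These sets are closed, by the continuity of $f$, the compactness of $S$ and Lemma 1.2(ii). They cover $\Omega\setminus Z$. Indeed, given $x\in\Omega\setminus Z$, condition (i) and Lemma 1.1 provide the required fits in the directions of $D(x)$ once $m$ is large, and we then choose $l$ according to $D(x)$.

Write $Z=\bigcup_jZ_j$ as in Definition 2.2, and suppose that $F=\Omega\setminus G$ is nonempty. It is locally compact, so Baire's theorem applies. There are $z\in F$ and $r>0$, with $\overline B(z,2r)\subset\Omega$, such that $F\cap B(z,2r)$ is contained in one of the sets $X_{m,l}$ or $Z_j$.

In the first case, decrease $r$ so that $2r\le1/m$. Taking $e=e^{m,l}$ and $a=1/m$, we have
$$f\in\mathcal A\big(z,2r;\varepsilon_{m,l},\max\{m,L\}\big),$$
where (A1) follows from (ii′). Lemma 1.8(ii) gives $z\in G$, a contradiction.

In the second case, fix $d\in S$. The projection of $Z_j$ on $d^\perp$ has $(n-1)$-dimensional measure zero, so the lines parallel to $d$ that miss $Z_j$ are dense. The corresponding chords of $B(z,2r)$ lie in $G$, and on them $|\delta_k^df(x;h)|\le L|h|^k$ by Lemma 1.5(i). By continuity this inequality holds on all chords parallel to $d$. Lemma 1.5(ii) again gives $z\in G$. Hence $F$ is empty.

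ii) Necessity. Lemma 1.5(i) shows that both derivatives lie in $[-L,L]$ at every point. By (5), condition (ii) holds with $Q=f^{(k)}(x)$. Condition (ii′) is immediate. $\square$

For $k=2$ and convex $\Omega$, the least admissible $L$ is exactly the Lipschitz constant of $\nabla f$.

**Corollary 2.1.** *Let $f$ be continuous, and fix a scheme with $\lambda(D(x))\le\Lambda$ for all $x$. Then $f$ is of class $C^{k-1,1}$ at $x_0$ if and only if $\overline f_k(x;d)$ and $\underline f_k(x;d)$ are bounded for $x$ near $x_0$ and $d\in D(x)$. If $M$ bounds their moduli, then $\|f^{(k)}\|\le\Lambda M$ a.e. near $x_0$.*

*Proof.* For sufficiency, apply Theorem 2.1 with the form $Q$ that interpolates $\overline f_k(x;\cdot)$ on $D(x)$. Necessity follows from Lemma 1.5(i). $\square$

The next criterion uses only equally spaced nodes and dyadic steps. Its telescoping argument goes back to Marcinkiewicz and Zygmund [19], and shifted Riemann differences are related to Peano derivatives in [1]. Put
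$$R_k(x;d)=\limsup_{m\to\infty}\ \max_{0\le i\le k}\ 2^{mk}\big|\delta_k^df(x-i2^{-m}d;2^{-m})\big| .$$

**Corollary 2.2.** *Let $f$ be continuous, let each $D(x)$ be determining, and let $Z$ be negligible. Assume that $R_k(x;d)<\infty$ for all $x\in\Omega\setminus Z$ and $d\in D(x)$, and that*
$$\lambda(D(x))\max_{d\in D(x)}R_k(x;d)\le L\qquad\text{for a.e. }x.$$
*Then $f$ is $C^{k-1,1}$ on $\Omega$ and $\|f^{(k)}\|\le L$ a.e. Conversely, this conclusion implies $R_k(x;d)\le L$ for all $x$ and $d$.*

*Proof.* Fix $x\notin Z$ and $d\in D(x)$, and put $g(t)=f(x+td)$ and $h=2^{-m}$. All $k$-th differences of the sequence $g(ih)$, $-k\le i\le k$, are $O(h^k)$. Let $p_m\in\mathcal P$ interpolate $g$ at the first $k$ of these nodes. By recursion on $i$, we have $g-p_m=O(h^k)$ at all of them.

It follows that $p_m-p_{m+1}=O(h^k)$ at the nodes $ih$ with $|i|\le k/2$, and there are at least $k$ such nodes. So the coefficient of $t^l$ in $p_m-p_{m+1}$ is $O(h^{k-l})$. Summing as in Lemma 1.1, we obtain $p\in\mathcal P$ with
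$$(g-p)(\pm2^{-m})=O(2^{-mk}).$$
By Lemma 1.1, condition (i) holds for the steps $t_j=(-1/2)^j$.

By (1), $R_k(x;d)=|f^{(k)}(x;d)|$ at a.e. point of $G$, which gives (ii′). The converse follows from Lemma 1.5(i). $\square$

When the bound is uniform in the step, the forward second difference alone is enough. This gives the criterion of [15] with the sphere replaced by variable finite sets.

**Corollary 2.3.** *Let $k=2$, let $f$ be continuous, and let $\lambda(D(x))\le\Lambda$ for all $x$. Then $f$ is of class $C^{1,1}$ at $x_0$ if and only if there are a neighbourhood $U$ of $x_0$ and numbers $M,\eta>0$ such that*
$$|\delta_2^df(x;h)|\le Mh^2\qquad\text{for }x\in U,\ d\in D(x),\ |h|\le\eta.$$

*Proof.* Necessity follows from Lemma 1.5(i). For sufficiency, take $U$ open and shrink $U$ and $\eta$ so that $U+\overline B(0,2\eta)$ is relatively compact in $\Omega$. For $x\in U$ and $d\in D(x)$, put $s(t)=(f(x+td)-f(x))/t$. As in [15, Lemma 1.1], we have $|s(2h)-s(h)|\le M|h|/2$, and hence
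$$|s(t)-s(2^{-m}t)|\le M|t|/2\qquad(0<|t|\le\eta,\ m\geq1).$$
Taking $t=\pm\eta$ bounds $s(\pm2^{-m}\eta)$ uniformly in $x$, $d$ and $m$. By Lemmas 1.4 and 1.6, $f$ is locally Lipschitz on $U$.

At a point $x$ of differentiability, let $m\to\infty$. With $v=\nabla f(x)$ we get
$$|f(x+td)-f(x)-t\langle v,d\rangle|\le Mt^2/2\qquad(d\in D(x),\ |t|\le\eta).\tag6$$
Any $x\in U$ is a limit of such points $x_j$. Along a subsequence, $\nabla f(x_j)\to v$ and $D(x_j)\to D'(x)$, and $\lambda(D'(x))\le\Lambda$. So (6) holds at $x$ for $d\in D'(x)$.

By Lemma 1.1, condition (i) of Theorem 2.1 holds on $U$ for the sets $D'(x)$ and any step sequences. By (1) and the hypothesis, (ii′) holds on $U$ with $L=\Lambda M$. $\square$

Under the conditions of Theorem 2.1, the upper and lower derivatives coincide for a.e. $x$. Let $Q_x$ be the form of degree $k$ that interpolates their common values on $D(x)$. For an open set $U\subset\Omega$ put
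$$\overline Q_U(w)=\operatorname*{ess\,sup}_{x\in U}Q_x(w),\qquad\underline Q_U(w)=\operatorname*{ess\,inf}_{x\in U}Q_x(w).$$

**Theorem 2.2.** *(Taylor's formula) Let $f$ be continuous and satisfy (i) and (ii) of Theorem 2.1. Let $P$ be its Taylor polynomial of degree $k-1$ at $x_0$. If $[x_0,x_0+w]\subset U$, then*
$$\frac{\underline Q_U(w)}{k!}\le f(x_0+w)-P(x_0+w)\le\frac{\overline Q_U(w)}{k!}.$$

*Proof.* By Theorem 2.1 and (5), $f$ is $C^{k-1,1}$ and $Q_x=f^{(k)}(x)$ a.e. Near the segment, the $k$-th derivative along $w$ of a sufficiently fine mollification of $f$ is an average of values $Q_x(w)$ with $x\in U$. Apply Taylor's formula with Lagrange remainder to the mollifications and pass to the limit. $\square$

**Remark 2.1.** The hypothesis of [15, Theorem 2.1] implies continuity, by [15, Lemma 1.1] applied to the coordinate directions. That theorem is therefore a special case of Corollary 2.3, and also of Corollary 2.1 through Example 2.1.

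Theorem 2.1 covers Peano and approximate Peano bounds as well. Suppose that $f(x+td)-p(t)=O(|t|^k)$, with $p\in\mathcal P$, on a set of positive lower density on both sides of $0$. This set contains a step sequence, along which the derivatives are finite by Lemma 1.1.

**Remark 2.2.** The directions must be determining, so their number $N$ is minimal. Let a set $D\subset S$ lie in the zero set of a nonzero form $Q$ of degree $k$, as happens whenever $D$ has fewer than $N$ elements. Consider the classical example (compare [10])
$$f(x)=Q(x)\log\log(1/\|x\|),\qquad f(0)=0,\qquad\|x\|<1/3.$$
For $d\in D$ we have $f(td)=0$, and Leibniz's rule gives $\partial_d^kf(x)=O(1/\log(1/\|x\|))$ for $x\neq0$. So all upper and lower derivatives in these directions are uniformly bounded. However, $f$ is $o(\|x\|^{k-1})$ and not $O(\|x\|^k)$, so it is not $C^{k-1,1}$ at $0$.

**Remark 2.3.** For $k\ge2$, the function $\max\{x_1,0\}^{k-1}$ agrees with a polynomial of degree less than $k$ on an initial segment of every ray. Hence the steps cannot be taken all of one sign, and $Z$ cannot be a hyperplane. The function $x_1^{k+1}\sin(x_1^{-2})$, extended by $0$, shows that (i) alone is not sufficient. We do not know whether the lower bound $a$ in Definition 1.1 can be dropped.

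**Remark 2.4.** For $n\ge3$, continuity cannot be replaced by boundedness, even in Corollary 2.3. Fix a determining set $e$, well-order $\mathbb R^n$ in the order type of the cardinal $\mathfrak c$, and assign the values $0$ and $1$ to two points. When the turn of $x$ comes, $f$ has been defined on fewer than $\mathfrak c$ points and lines. Put $f(x)=0$ if this value is still undefined.

The directions of the lines through $x$ that meet the earlier set at another point lie in fewer than $\mathfrak c$ two-dimensional subspaces. These subspaces cannot cover a spherical cap, since each meets a circle of $S$ of radius less than $1$ in at most two points. We can therefore choose $N$ lines through $x$, with directions within $\varepsilon_0(e)$ of $e_1,\dots,e_N$, that meet the earlier set at most at $x$. Give them the value $f(x)$.

The resulting function takes exactly two values. Yet it is constant on $N$ lines through each point, whose directions satisfy $\lambda(D(x))\le2\lambda(e)$.

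## 3 Optimality conditions for unconstrained problems

Consider the problem
$$\min_{x\in\Omega}f(x).$$
For functions already known to be $C^{k-1,1}$, conditions of the following type are familiar from [12, 17]. Here both the smoothness of $f$ and the forms $Q_x$ are obtained from $N$ sequences of function values at each point. The semicontinuity of the derivatives, assumed in [15, Section 3], is not needed.

Let $k\ge2$, and let $f$ be continuous and satisfy (i) and (ii) of Theorem 2.1. Assume that its derivatives of orders $1,\dots,k-1$ vanish at $x_0$.

**Theorem 3.1.** *(necessary condition) If $x_0$ is a local minimizer, then $\overline Q_U(d)\ge0$ for every open neighbourhood $U\subset\Omega$ of $x_0$ and every $d\in S$.*

*Proof.* For small $h>0$, Theorem 2.2 gives
$$0\le f(x_0+hd)-f(x_0)\le h^k\,\overline Q_U(d)/k!.\qquad\square$$

**Theorem 3.2.** *(sufficient condition) Suppose that, for some open neighbourhood $U\subset\Omega$ of $x_0$, we have $\underline Q_U(d)>0$ for all $d\in S$. Then there is $\mu>0$ such that $f(x)\ge f(x_0)+\mu\|x-x_0\|^k$ near $x_0$.*

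*Proof.* Since $\|Q_x\|\le L$ a.e., the function $\underline Q_U$ is Lipschitz on $S$. It therefore has a positive minimum there, and Theorem 2.2 gives the conclusion. $\square$
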